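# Estimating the spectral gap of a data augmentation operator from matrix power sums

Claude

*Autonomous unpublished manuscript*

**Abstract**

Qin, Hobert and Khare bound the second largest eigenvalue of a data augmentation (DA) operator using power sums of its eigenvalues. These sums are traces over an infinite-dimensional space, and the variance of their estimator can grow exponentially with the dimension $p$ of the state space. We ask whether the $p$ coordinate functions can take the place of the whole space. Finitely many test functions usually give only a lower bound on the eigenvalue. We show that they also give an upper bound when one conditional is normal with a fixed covariance and the distribution of its mean is strongly log-concave. This class contains the proximal sampler for strongly log-concave targets, and Albert and Chib's probit sampler under every proper normal prior. An eigenvalue problem of size $p$, formed from the autocovariances at lags $k-1$, $k$ and $k+1$, determines the spectral gap to within a factor of $1+\rho^k$ once $k\ge 1/(1-\rho)$. The constant $\rho<1$ is explicit, and neither the dimension nor the spacing of the eigenvalues enters. We obtain finite-sample confidence intervals for the gap. For fixed $\rho$, relative error $\varepsilon$ requires a number of short runs that is polynomial in $1/\varepsilon$ and linear in $p$. For the probit sampler, this number is logarithmic in $p$ and independent of the sample size.

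## 1 Introduction

Let $\{\Phi_k\}$ be a data augmentation (DA) Markov chain on $\mathbb R^p$, and suppose that its Markov operator $P$ is compact, with eigenvalues $1=\lambda_0>\lambda_1\ge\lambda_2\ge\cdots$. The spectral gap $\delta=1-\lambda_1$ controls both the burn-in and the asymptotic variance of ergodic averages. Every test function gives a lower bound on $\lambda_1$ through its autocorrelations. A guarantee of good performance requires an upper bound, which is a statement about all functions at once.

Qin, Hobert and Khare (2019), henceforth QHK, obtain both bounds from the power sums $s_k=\sum_{i\ge0}\lambda_i^k$ of a trace-class operator:

$$
\frac{s_k-1}{s_{k-1}-1}\le\lambda_1\le (s_k-1)^{1/k}.
$$

They estimate $s_k$ by importance sampling. Their main example is the probit sampler of Albert and Chib (1993), for which they find that the intervals widen quickly as $p$ grows from 3 to 15. Tuning cannot remove this kind of difficulty. We show in Section 6.1 that, even for a Gaussian chain, their estimator has variance exponential in $p$ for every importance density.

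The trace is used because the slowest eigenfunction could be any function. In this paper, we ask whether it can really escape the coordinate functions. Let $C_k$ be the stationary lag-$k$ autocovariance matrix, and put

$$
S_k=C_k-C_{k+1},\qquad l_k=\text{the largest eigenvalue of }S_{k-1}^{-1}S_k .
$$

The matrix $S_k$ is a power sum of the eigenvalues with rank-one weights, and $l_k$ is the matrix version of QHK's lower bound. We consider chains whose state is a $t$-strongly log-concave latent vector plus standard normal noise. With $\rho=1/(1+t)$, we prove that

$$
\delta\;\le\;1-l_k\;\le\;(1+\rho^k)\,\delta\qquad\text{for all }k\ge \frac1{1-\rho}. \tag{1}
$$

The reason is that some linear function has a substantial component along the slowest eigenfunction, and is orthogonal to every other eigenfunction whose eigenvalue lies in $(\rho\lambda_1,\lambda_1]$. For every probit posterior covered by QHK's assumptions, whatever the size of the dataset, (1) shows that $1-l_{19}$ is within one percent of the gap.

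For this class of chains, the bound $\lambda_1\le\rho$ is known (Chen et al., 2022; see Ascolani and Zanella, 2025, for probit regression). In the probit model it ignores the responses. Klartag and Ordentlich (2024) show that $e^{-1/C_P}\le\lambda_1\le C_P/(1+C_P)$, where $C_P$ is the Poincaré constant of the latent vector. Combined with the recent proof of the Kannan–Lovász–Simonovits conjecture (see Bizeul, Klartag and Lehec, 2026), this determines $\delta$ from $C_0$ up to a universal factor. In (1), the factor tends to one.

Among computational methods, that of Chakraborty and Khare (2019) is consistent for a fixed trace-class chain, and that of Combes and Touati (2019) concerns finite state spaces. Generalized eigenvalues of lagged covariances are familiar as variational lower bounds (Pérez-Hernández et al., 2013), but without structural assumptions finitely many monitored functions cannot certify convergence (Smola, 2026). We know of no earlier estimator that attains an arbitrary relative accuracy for the chains studied here at a cost polynomial in the dimension.

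The closest theoretical results concern diffusions. For the Langevin generator of a $t$-strongly log-concave density, the positive eigenvalues satisfy $\gamma_{p+1}\ge\gamma_1+t$ (Cordero-Erausquin, 2017; Bonnefont and Joulin, 2017), and the first eigenfunction is correlated with a linear function (Barthe and Klartag, 2019; Klartag, 2023). We borrow from this work the idea of applying the spectral gap inequality to the partial derivatives of an eigenfunction. The diffusion arguments use Bochner's formula, which does not apply to $P$. Our substitute, Proposition 2, is a matrix strengthening of a monotonicity theorem of Klartag and Putterman (2021).

Section 2 defines the class of chains, and Section 3 proves (1). Two Monte Carlo estimators of $S_k$ are given in Section 4. Confidence intervals and their cost are studied in Section 5. Section 6 contains examples, and two longer proofs are placed in the appendix.

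## 2 Data augmentation operators with a normal conditional

A density $q$ on $\mathbb R^p$ is *$m$-strongly log-concave* if $q(x)e^{m|x|^2/2}$ is log-concave. It need not be smooth or everywhere positive. Such a density satisfies the logarithmic Sobolev and Talagrand inequalities with the same constants as $N(0,I/m)$. Its centered one-dimensional marginals are sub-Gaussian with variance factor $1/m$, and its convolution with $N(0,sI)$ is $m/(1+ms)$-strongly log-concave. See Bakry, Gentil and Ledoux (2014) and Saumard and Wellner (2014).

Except in Section 6.3, we assume that, for a known $t>0$,

$$
U=V+Z,\qquad Z\sim N(0,I_p)\text{ is independent of }V,\qquad \pi_V\text{ is }t\text{-strongly log-concave}. \tag{2}
$$

Set $\rho=1/(1+t)$. Then $\pi_U$ is $(1-\rho)$-strongly log-concave, and $\pi_{V|U}(\cdot|u)$ is $\rho^{-1}$-strongly log-concave. One iteration of the DA chain draws $V_k\sim\pi_{V|U}(\cdot|\Phi_{k-1})$ and sets $\Phi_k=V_k+Z_k$, where $Z_k$ is a fresh standard normal vector.

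Define $A:L^2(\pi_U)\to L^2(\pi_V)$ by $Af(v)=\mathbb Ef(v+Z)$. Its adjoint is $A^*g(u)=\mathbb E[g(V)|U=u]$, and $P=A^*A$. The chain $\{V_k\}$ is the proximal sampler of Lee, Shen and Tian (2021), rescaled to unit step size. Its operator $AA^*$ has the same nonzero eigenvalues as $P$.

Norms of matrices are operator norms, and norms of functions are $L^2$ norms under the relevant marginal. We write $H^1$ for the space of square integrable functions with square integrable weak gradient.

**Proposition 1.** *The operator $P$ is compact, and its eigenvalues satisfy $1=\lambda_0>\lambda_1\ge\lambda_2\ge\cdots>0$. Let $f_0\equiv1,f_1,f_2,\dots$ be a corresponding real orthonormal basis of $L^2(\pi_U)$, and put $g_i=\lambda_i^{-1/2}Af_i$. Then $f_i\in H^1(\pi_U)$, $g_i\in H^1(\pi_V)$, and*

$$
\nabla Af_i=A\nabla f_i,\qquad \mathbb E\nabla f_i(U)=\mathbb E[f_i(U)Z]. \tag{3}
$$

*Proof.* Let $\Omega$ be the interior of the support of $\pi_V$, and let $f\in L^2(\pi_U)$. The set on which $A(f^2)$ is finite has full $\pi_V$-measure and is convex by Hölder's inequality, so it contains $\Omega$. Hence $e^{|v|^2/2}Af(v)$ is a Laplace transform that converges on $\Omega$. It follows that $A$ is injective, and that $Af$ is smooth on $\Omega$ with

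$$
\nabla Af(v)=\mathbb E[f(v+Z)Z].
$$

Bessel's inequality gives $|\nabla Af|^2\le A(f^2)$. Thus $A$ maps the unit ball to a bounded subset of $H^1(\pi_V)$. This subset is precompact in $L^2_{\rm loc}(\Omega)$ by Rellich's theorem, and the squares of its elements are uniformly integrable by the logarithmic Sobolev inequality. So $A$ is compact. If $\lambda_1=1$, then $f_1(V+Z)=g_1(V)$ almost surely, which forces $f_1$ to be constant. Hence $\lambda_1<1$.

Finally, $f_i=\lambda_i^{-1/2}A^*g_i$ is smooth, and

$$
|\nabla A^*g_i(u)|^2=|\operatorname{cov}(V,g_i(V)\mid U=u)|^2\le\rho\,A^*(g_i^2)(u).
$$

Therefore $f_i\in H^1(\pi_U)$, and Gaussian integration by parts gives (3). ∎

## 3 Matrix power sums of eigenvalues

In this section the chain is stationary, and $C_k=\operatorname{cov}(\Phi_k,\Phi_0)$. For $i\ge1$, let

$$
b_i=\sqrt{1-\lambda_i}\;\mathbb E[f_i(U)U]\in\mathbb R^p .
$$

Expanding the coordinate functions in the basis $\{f_i\}$ gives

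$$
S_k:=C_k-C_{k+1}=\sum_{i\ge1}\lambda_i^k\,b_ib_i^T,\qquad k\ge0 .
$$

Let $\iota(u)=u$. Since $P\iota(u)=\mathbb E[V|U=u]$, we have $\mathbb E[Z|U]=(I-P)\iota(U)$. Together with (3), this yields

$$
S_k=\mathbb E[\Phi_kZ_0^T],\qquad S_0=I_p,\qquad \mathbb E\nabla f_i(U)=\sqrt{1-\lambda_i}\;b_i . \tag{4}
$$

For a unit vector $a$, the weights $(a^Tb_i)^2$ therefore sum to one, and

$$
m_k(a):=a^TS_ka=\sum_{i\ge1}(a^Tb_i)^2\lambda_i^k
$$

is the $k$th moment of a distribution on $(0,\lambda_1]$. Ratios of consecutive moments are nondecreasing by the Cauchy–Schwarz inequality. Hence

$$
l_k=\max_{|a|=1}\frac{m_k(a)}{m_{k-1}(a)}
$$

satisfies $l_1\le l_2\le\cdots\le\lambda_1$.

So far, nothing prevents $b_1$ from vanishing. To rule this out, we compare the gradients of the two families of eigenfunctions. The next result is proved in Appendix A.

**Proposition 2.** *Let $c=t/\log(1+t)$. For all $m\ge1$ and $x\in\mathbb R^m$,*

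$$
\frac1\rho\Big\|\nabla\sum_{i=1}^m x_if_i\Big\|^2\;\le\; c\sum_{i=1}^m x_i^2\log\frac1{\lambda_i}\;\le\;\Big\|\nabla\sum_{i=1}^m x_ig_i\Big\|^2 .
$$

The gradients of distinct eigenfunctions need not be orthogonal, so it matters that this holds for all linear combinations. We can now prove the main theorem.

**Theorem 3.** *Suppose that (2) holds.*

*(i) For every $j\ge0$, $\lambda_{jp+1}\le\rho\lambda_j$. In particular, at most $p$ eigenvalues, counted with multiplicity, lie in $(\rho\lambda_1,\lambda_1]$.*

*(ii) There is a unit vector $a\in\mathbb R^p$ such that*

$$
(a^Tb_1)^2\ge\frac{t\lambda_1}{\delta},\qquad\text{and}\qquad a^Tb_i=0\ \text{ whenever } i\ge2 \text{ and }\lambda_i>\rho\lambda_1 .
$$

*Proof.* Let $f=\sum_{i=1}^m x_if_i$, so that $Af=\sum_{i=1}^m x_i\sqrt{\lambda_i}\,g_i$. By (3) and Proposition 2,

$$
\sum_{r=1}^p\langle P\partial_rf,\partial_rf\rangle=\|\nabla Af\|^2\ge c\sum_{i=1}^m x_i^2\lambda_i\log\frac1{\lambda_i},
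\qquad
\|\nabla f\|^2\le c\rho\sum_{i=1}^m x_i^2\log\frac1{\lambda_i}. \tag{5}
$$

To prove (i), take $m=jp+1$. Requiring every $\partial_rf$ to be orthogonal to $f_0,\dots,f_{j-1}$ imposes $jp$ linear constraints, so some $x\ne0$ satisfies them all. For this $x$, the first sum in (5) is at most $\lambda_j\|\nabla f\|^2$. Therefore

$$
\sum_{i=1}^m x_i^2(\lambda_i-\rho\lambda_j)\log\frac1{\lambda_i}\le0,
$$

which is impossible if $\lambda_m>\rho\lambda_j$. The case $j=0$ recovers $\lambda_1\le\rho$.

We turn to (ii). Splitting each $\partial_rf$ into its mean and its centered part, and using (4), we get

$$
\|\nabla Af\|^2\le\lambda_1\|\nabla f\|^2+\delta\,\Big|\sum_{i=1}^m x_i\sqrt{1-\lambda_i}\;b_i\Big|^2 . \tag{6}
$$

Now let $m$ be the largest index with $\lambda_m>\rho\lambda_1$. The function $\log(1/\lambda)/(1-\lambda)$ is decreasing on $(0,1)$, and $\lambda_i\le\rho$ for $i\ge1$. Hence

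$$
c\log\frac1{\lambda_i}\ge(1-\lambda_i)\frac{c\log(1/\rho)}{1-\rho}=\frac{1-\lambda_i}{\rho}.
$$

Combining this with (5) and (6), and writing $y_i=x_i\sqrt{1-\lambda_i}$, we find that

$$
\Big|\sum_{i=1}^m y_ib_i\Big|^2\ge\sum_{i=1}^m y_i^2\,\frac{\lambda_i-\rho\lambda_1}{\rho\delta}\qquad\text{for all }y\in\mathbb R^m .
$$

Thus the Gram matrix $\Gamma=(b_i^Tb_j)_{i,j\le m}$ dominates a positive diagonal matrix. Inversion reverses the positive definite order, so

$$
(\Gamma^{-1})_{11}\le\frac{\rho\delta}{(1-\rho)\lambda_1}=\frac{\delta}{t\lambda_1}.
$$

The vector $\tilde a=\sum_{i=1}^m(\Gamma^{-1})_{1i}\,b_i$ satisfies $\tilde a^Tb_1=1$, $\tilde a^Tb_i=0$ for $2\le i\le m$, and $|\tilde a|^2=(\Gamma^{-1})_{11}$. Take $a=\tilde a/|\tilde a|$. ∎

Eigenvalues may cluster arbitrarily tightly near $\lambda_1$, which slows the convergence of scalar ratios of power sums. Part (ii) shows that the maximization over $a$ in $l_k$ removes the cluster.

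**Corollary 4.** *Let $a$ be as in Theorem 3, and write $m_k=m_k(a)$. For every $k\ge1$,*

$$
m_{k-1}\ge\frac{t\lambda_1^k}{\delta},\qquad \lambda_1-\frac{m_k}{m_{k-1}}\le\frac{\lambda_1}{k}\log\frac{\delta}{t\lambda_1}. \tag{7}
$$

*If $k\ge1/(1-\rho)$, then also*

$$
\lambda_1-\frac{m_k}{m_{k-1}}\le\rho^k\delta . \tag{8}
$$

*Consequently $l_k\uparrow\lambda_1$, and (1) holds.*

*Proof.* Keeping only the term $i=1$ in $m_{k-1}$ gives the first inequality. Since $m_0=1$ and the ratios $m_j/m_{j-1}$ are nondecreasing,

$$
\frac{m_k}{m_{k-1}}\ge m_k^{1/k}\ge\lambda_1\Big(\frac{t\lambda_1}{\delta}\Big)^{1/k}.
$$

The second inequality follows from $1-e^{-x}\le x$.

If $k\ge1/(1-\rho)$, the function $x^{k-1}(\lambda_1-x)$ is increasing on $[0,\rho\lambda_1]$. By Theorem 3(ii), only eigenvalues in this interval contribute to the sum below, so

$$
\lambda_1m_{k-1}-m_k=\sum_{i\ge1}(a^Tb_i)^2\lambda_i^{k-1}(\lambda_1-\lambda_i)\le\rho^{k-1}(1-\rho)\lambda_1^k=t\rho^k\lambda_1^k .
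$$

Dividing by $m_{k-1}\ge t\lambda_1^k/\delta$ gives (8). Finally, $m_k/m_{k-1}\le l_k\le\lambda_1$. ∎

## 4 Monte Carlo estimation

We estimate $S_1,\dots,S_K$ from $N$ independent short runs, each started at a fixed point $u_0$. The first estimator is based on (4) and only requires the ability to simulate the chain.

---

**Algorithm 1: One run, using cross-covariances.**

1. Run $n_0$ iterations of the DA chain from $u_0$, and call the result $\Phi_{-1}$.
2. Continue the chain, obtaining $\Phi_j=V_j+Z_j$ for $j=0,\dots,K$.
3. For $k=1,\dots,K$, return the symmetric part of $(\Phi_k-V_0)Z_0^T$.

---

Fewer runs are needed when the latent draw can be differentiated. Suppose that there are a random element $\xi$ and a map $F$, continuously differentiable in its first argument, such that

$$
F(u,\xi)\sim\pi_{V|U}(\cdot|u)\quad\text{and}\quad\|\nabla_uF(u,\xi)\|\le\rho\qquad\text{for all }u. \tag{9}
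$$

---

**Algorithm 2: One run, using Jacobians.**

1. Run $n_0$ iterations of the DA chain from $u_0$, and call the result $\Phi_{-1}$.
2. Continue the chain with $V_j=F(\Phi_{j-1},\xi_j)$ for $j=0,\dots,K$, where the $\xi_j$ are independent copies of $\xi$. Record $D_j=\nabla_uF(\Phi_{j-1},\xi_j)$.
3. For $k=1,\dots,K$, return the symmetric part of $D_kD_{k-1}\cdots D_1$.

---

In either case, let $S_k^*$ be the average of the $k$th output over the $N$ runs, and put $S_0^*=I_p$.

QHK point out that it is circular to assume near-stationarity when estimating a convergence rate. Here the burn-in is set by the known constant $\rho$. Let $R$ be an upper bound on $\mathbb E|u_0-U|$. If $u_0$ is the mode of $\pi_U$, one can take $R=\sqrt{p/(1-\rho)}$.

**Proposition 5.** *Let $\alpha,\eta\in(0,1)$, and choose $n_0\ge1$ with $\rho^{n_0}\le\alpha/(NR)$. Suppose that*

$$
N\ge\frac{2^{10}\{p\log9+\log(4K/\alpha)\}}{(1-\rho)\rho^{2K}\eta^2}\quad\text{for Algorithm 1},
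\qquad
N\ge\frac{32\log(4pK/\alpha)}{\eta^2}\quad\text{for Algorithm 2}.
$$

*Then, with probability at least $1-\alpha$,*

$$
\|S_k^*-S_k\|\le\eta\rho^k,\qquad k=0,1,\dots,K. \tag{10}
$$

*Proof.* We first deal with the burn-in, using a standard contraction argument (Lee, Shen and Tian, 2021). The density of $\pi_{V|U}(\cdot|u')$ relative to $\pi_{V|U}(\cdot|u)$ is proportional to $e^{(u'-u)^Tv}$. By the logarithmic Sobolev and Talagrand inequalities, the Wasserstein distance between these distributions is at most $\rho|u-u'|$.

A chain started at $u_0$ can therefore be coupled with a stationary chain so that their $n_0$th latent draws are at mean distance at most $\rho^{n_0}R$. After the normal noise is added, the total variation distance is at most $\rho^{n_0}R/\sqrt{2\pi}$. Thus, outside an event of probability at most $\alpha/2$, all $N$ runs can be coupled to agree with independent stationary runs from $\Phi_{-1}$ onward. It remains to show that (10) fails for stationary runs with probability at most $\alpha/2$.

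Algorithm 1 is then unbiased, by (4) and the independence of $V_0$ and $Z_0$. For a unit vector $a$, the variable $a^T(\Phi_k-V_0)$ is centered and sub-Gaussian with variance factor $\sigma^2=4/(1-\rho)$. By the Cauchy–Schwarz inequality and Theorem 2.1 of Boucheron, Lugosi and Massart (2013),

$$
\mathbb E\,|a^T(\Phi_k-V_0)\,a^TZ_0|^q\le2\,q!\,(2\sigma)^q,\qquad q=2,3,\dots
$$

For $x\le N$, Bernstein's inequality (their Theorem 2.10) now gives $|a^T(S_k^*-S_k)a|\le8\sigma\sqrt{x/N}$ with probability at least $1-2e^{-x}$. The unit sphere has a $1/4$-net with at most $9^p$ points, and the norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net. Take $x=p\log9+\log(4K/\alpha)$ and apply a union bound.

For Algorithm 2, the Jacobian of $\Phi_k$ with respect to $Z_0$ is $D_k\cdots D_1$, which has norm at most $\rho^k$. Gaussian integration by parts and (4) give $\mathbb E[D_k\cdots D_1]=S_k$. The centered summands have norm at most $2\rho^k$, so the matrix Hoeffding inequality (Tropp, 2012, Theorem 1.3) yields

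$$
\mathbb P(\|S_k^*-S_k\|>\eta\rho^k)\le2p\,e^{-N\eta^2/32}.
$$

A union bound over $k$ finishes the proof. ∎

## 5 Efficiency of the method

Assume that $K\ge1/(1-\rho)$. To allow for Monte Carlo error, replace $l_k$ by

$$
l_k^*=\max_{|a|=1}\frac{a^TS_k^*a-\eta\rho^k}{a^TS_{k-1}^*a+\eta\rho^{k-1}},
$$

with $l_k^*=0$ if the denominator is not positive for all $a$. This is again a generalized eigenvalue problem of size $p$. For $x\in(0,1)$, define

$$
r(x)=\min_{1/(1-\rho)\le k\le K}\ \rho^k\Big(1+\frac{4\eta}{tx^k}\Big),
$$

where $k$ ranges over integers. Our interval estimate has endpoints

$$
l^*=\max\{0,l_1^*,\dots,l_K^*\},\qquad u^*=\sup\{x\in(0,1):x-l^*\le(1-x)\,r(x)\}.
$$

**Theorem 6.** *On the event (10),*

$$
l^*\le\lambda_1\le u^*\qquad\text{and}\qquad u^*-l^*\le r(\lambda_1)\,\delta .
$$

*Let $\varepsilon\in(0,1/2]$ and $K_\varepsilon=\lceil\log(2/\varepsilon)/\log(1/\rho)\rceil+1$. On the same event, each of the following conditions implies that $\delta\le1-l^*\le(1+\varepsilon)\delta$.*

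*(a) $K\ge K_\varepsilon$ and $\eta\le t\lambda_1^2(\varepsilon/2)^\theta/4$, where $\theta=\log\lambda_1/\log\rho$. In this case $u^*-l^*\le\varepsilon\delta$ as well.*

*(b) $K\ge1+1/(t\varepsilon)$ and $\eta\le\varepsilon(t\varepsilon)^{1+2/\varepsilon}/16$.*

*(c) $K\ge K_\varepsilon$ and $\eta\le\varepsilon^{\kappa}$, where $\kappa$ is a computable constant depending only on $\rho$.*

*Proof.* Fix a unit vector $a$ and $k\le K$. On the event (10), the numerator in the definition of $l_k^*$ lies in $[m_k(a)-2\eta\rho^k,\,m_k(a)]$. The denominator lies in $[m_{k-1}(a),\,m_{k-1}(a)+2\eta\rho^{k-1}]$. Hence $l^*\le\lambda_1$. Using $\lambda_1\le\rho$, we also obtain

$$
\lambda_1-l^*\le\lambda_1-\frac{m_k(a)}{m_{k-1}(a)}+\frac{4\eta\rho^k}{m_{k-1}(a)} . \tag{11}
$$

Take $a$ from Theorem 3. Then Corollary 4 gives $\lambda_1-l^*\le\delta\,r(\lambda_1)$, so $\lambda_1\le u^*$. Since $r$ is continuous and decreasing,

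$$
u^*-l^*\le(1-u^*)\,r(u^*)\le\delta\,r(\lambda_1).
$$

For (a), take $k=K_\varepsilon$. Then $k\ge1+1/t=1/(1-\rho)$, $\rho^k\le\varepsilon/2$, and $\lambda_1^k\ge\lambda_1^2(\varepsilon/2)^\theta$. Hence $r(\lambda_1)\le\varepsilon$.

For (b), put $y=\lambda_1/\delta\le1/t$. If $y\le\varepsilon$, the claim follows from $l^*\ge0$. Otherwise, let

$$
k=\Big\lfloor\frac{2y}{\varepsilon}\log\frac1{ty}\Big\rfloor+1\le1+\frac{2}{et\varepsilon}\le K .
$$

Since $1/\lambda_1=1+1/y\le\min\{e^{1/y},2/\varepsilon\}$, we have $\lambda_1^{-k}\le(2/\varepsilon)(t\varepsilon)^{-2/\varepsilon}$. By (7) and (11),

$$
\frac{\lambda_1-l^*}{\delta}\le\frac yk\log\frac1{ty}+\frac{4\eta}{t\lambda_1^k}\le\frac\varepsilon2+8\eta(t\varepsilon)^{-1-2/\varepsilon}\le\varepsilon .
$$

Part (c) follows from (a) when $\lambda_1$ is bounded away from zero. Small values of $\lambda_1$ are treated in Appendix B. ∎

Fix the confidence level and $\rho$. By Proposition 5 and part (c), relative error $\varepsilon$ is attained with

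$$
N=\varepsilon^{-O(1)}\,p\quad\text{runs of Algorithm 1},\qquad\text{or}\qquad N=\varepsilon^{-O(1)}\log(2p)\quad\text{runs of Algorithm 2}.
$$

If $u_0$ is the mode, each run has length $O(\log(p/\varepsilon))$. These bounds are uniform over all chains satisfying (2), and (9) in the case of Algorithm 2.

Part (a) identifies an exponent for a given chain. With Algorithm 2 and $K$ of order $\log N$, the interval $[l^*,u^*]$ has length $O(N^{-1/(2\theta)})$ up to logarithmic factors. This approaches the usual Monte Carlo rate as $\lambda_1$ approaches $\rho$. Part (b) covers $\rho$ near one. It shows that, for fixed $\varepsilon$, the cost is polynomial in $1/(1-\rho)$.

The constants are conservative. We do not know whether the exponents are optimal, or whether a cost polynomial in $1/\varepsilon$ and $1/(1-\rho)$ jointly is possible.

## 6 Examples

### 6.1 Gaussian chain

Let $V\sim N(0,I_p/t)$, so that $V|U=u\sim N(\rho u,\rho I_p)$. Up to scaling, QHK's toy example is the case $p=1$. The eigenfunctions are Hermite polynomials, and those of degree $j$ have eigenvalue $\rho^j$. Thus

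$$
\lambda_1=\cdots=\lambda_p=\rho,\qquad\lambda_{p+1}=\rho\lambda_1,\qquad t\lambda_1/\delta=1 .
$$

So the count $p$, the ratio $\rho$, and the lower bound on $(a^Tb_1)^2$ in Theorem 3 are all attained. Moreover $S_k=\rho^kI_p$, so $l_k=\lambda_1$ for every $k$. Algorithm 2, with $F(u,\xi)=\rho u+\sqrt\rho\,\xi$, has zero variance.

For comparison, QHK estimate $s_k=(1-\rho^k)^{-p}$ as follows. They draw $V^*$ from a positive density $\omega$, draw a state from $\pi_{U|V}(\cdot|V^*)$, and run $k-1$ further iterations to obtain $U^*$. They then average independent copies of $\pi_{V|U}(V^*|U^*)/\omega(V^*)$.

**Proposition 7.** *For the Gaussian chain, every $k\ge1$ and every $\omega$,*

$$
\operatorname{var}\Big(\frac{\pi_{V|U}(V^*|U^*)}{\omega(V^*)}\Big)\ge s_k^2\big\{(1+2\rho)^{p/2}-1\big\}.
$$

*Proof.* Given $V^*=v$, we have $U^*\sim N(\rho^{k-1}v,\sigma^2I_p)$ for some $\sigma^2\ge1$. Let $\zeta=\rho/2+\rho^2\sigma^2$, and let $\phi_\zeta$ be the density of $N(0,\zeta I_p)$. A Gaussian convolution gives

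$$
h(v):=\mathbb E[\pi_{V|U}(v|U^*)^2\mid V^*=v]=(4\pi\rho)^{-p/2}\phi_\zeta\big((1-\rho^k)v\big).
$$

By the Cauchy–Schwarz inequality, the second moment of the estimator satisfies

$$
\int\frac{h}{\omega}\ge\Big(\int\sqrt h\Big)^2=s_k^2\Big(\frac{2\zeta}{\rho}\Big)^{p/2}\ge s_k^2(1+2\rho)^{p/2}.
$$

Its mean is $s_k$. ∎

QHK's second estimator interchanges $U$ and $V$. The standardized pair is exchangeable, so the same bound applies to it.

### 6.2 Bayesian probit regression

Consider probit regression with an $n\times p$ design matrix $X\ne0$, responses $y_i\in\{0,1\}$, and prior $\beta\sim N(Q^{-1}w,Q^{-1})$, where $Q$ is positive definite. Put $e_i=2y_i-1$ and $\Sigma=(X^TX+Q)^{-1}$. Albert and Chib's chain draws independent $z_i\sim N(x_i^T\beta,1)$ conditioned on $e_iz_i>0$, and then draws $\beta\sim N(\Sigma(w+X^Tz),\Sigma)$. Define

$$
B=X\Sigma^{1/2},\qquad U=\Sigma^{-1/2}\beta,\qquad V=\Sigma^{1/2}w+B^Tz .
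$$

The component of $U$ in the null space of $B$ does not affect $z$, and is redrawn independently at each iteration. Deleting it leaves the nonzero eigenvalues unchanged. We may therefore assume that $B$ has rank $p$.

**Proposition 8.** *Let $\gamma$ be the largest eigenvalue of $Q^{-1/2}X^TXQ^{-1/2}$. Then (2) and (9) hold with $\rho=\gamma/(1+\gamma)$.*

*Proof.* We have $\|B\|^2=\rho$ and $U|z\sim N(V,I_p)$. The marginal posterior density of $z$ is proportional to $\exp(-|z|^2/2+|V|^2/2)$ on an orthant. After multiplication by $e^{t|V|^2/2}$, where $1+t=1/\rho$, its logarithm has Hessian $-I_n+BB^T/\rho\preceq0$ on that orthant. Integrating over the fibers of the affine map $z\mapsto V$ and applying Prékopa's theorem gives (2).

For (9), we use the quantile coupling of truncated normals, as in Qin and Hobert (2022). Let $\Psi$ and $\psi$ be the standard normal distribution function and density. If $\xi$ is uniform on $(0,1)$, then

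$$
q(m,\xi)=m-\Psi^{-1}(\xi\Psi(m))
$$

has the $N(m,1)$ distribution conditioned to be positive. The ratio $M=\psi/\Psi$ is decreasing, so

$$
\partial_mq=1-\frac{M(m)}{M(m-q)}\in(0,1).
$$

Set $z_i=e_i\,q(e_i(Bu)_i,\xi_i)$ with independent uniforms $\xi_i$, and let $F(u,\xi)=\Sigma^{1/2}w+B^Tz$. Then $\nabla_uF=B^T\operatorname{diag}(d_1,\dots,d_n)B$ with each $d_i\in(0,1)$. This matrix has norm at most $\rho$. ∎

All of our results thus apply under any proper normal prior. An iteration of Algorithm 2 takes $O(np^2)$ operations, and no importance density is needed. Given $\gamma$, the number of runs does not depend on $n$ and is logarithmic in $p$.

QHK assume that $\gamma<7/2$, so in their setting we can take $\rho=7/9$. Since $(7/9)^{19}<0.01$, inequality (1) gives

$$
\delta\le1-l_{19}\le1.01\,\delta
$$

for every such design and every response vector. Flat priors and sandwich variants are not covered by our argument.

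### 6.3 Two chains for which the bounds fail

Log-concavity cannot be dropped. Let $U=V+Z$, where $V$ is an equal mixture of $N(0,I_p)$ and $N(0,2I_p)$. Given the mixture label, $(U,V)$ is Gaussian with squared maximal correlation at most $2/3$, and odd functions have mean zero. Hence $\|Af\|^2\le\frac23\|f\|^2$ for odd $f$. Since $P$ preserves oddness, $l_k\le2/3$ for all $k$ and $p$. However, as $p\to\infty$, the events $\{|U|^2>5p/2\}$ and $\{|V|^2>3p/2\}$ agree with probability tending to one, and each has probability tending to $1/2$. So the spectral gap tends to zero.

Nor can the normal conditional be replaced by joint strong log-concavity. On $\mathbb R^2$, let

$$
\pi_{U,V}(u,v)\propto\exp\{-(u^2+v^2)-(u^2+v^2)^2\}.
$$

Then $\mathbb E[U|V]=0$, so $C_k=0$ for all $k\ge1$. Yet $U$ and $V$ are dependent, so the spectral gap is less than one.

# Appendix

## A Proof of Proposition 2

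**Proposition 2.** *Let $c=t/\log(1+t)$. For all $m\ge1$ and $x\in\mathbb R^m$,*

$$
\frac1\rho\Big\|\nabla\sum_{i=1}^m x_if_i\Big\|^2\;\le\; c\sum_{i=1}^m x_i^2\log\frac1{\lambda_i}\;\le\;\Big\|\nabla\sum_{i=1}^m x_ig_i\Big\|^2 .
$$

*Proof.* For $s\in[0,1]$, let $\pi_s$ be the density of $V+\sqrt sZ$. Write $\|\cdot\|_s$ and $\langle\cdot,\cdot\rangle_s$ for the norm and inner product of $L^2(\pi_s)$. For a function $\varphi$ and $s>0$, define

$$
\varphi_s(u)=\mathbb E[\varphi(V)\mid V+\sqrt sZ=u],\qquad L_s=\Delta+(\nabla\log\pi_s)^T\nabla,\qquad H_s=-\nabla^2\log\pi_s .
$$

Set $\varphi_0=\varphi$, and note that $\varphi_1=A^*\varphi$.

We use the following facts, which hold for any log-concave density $\pi_V$ (Klartag and Putterman, 2021, Section 2; see Proposition 2.3, Lemma 2.5, and equations (27), (28), (32) and (33) there). For $\varphi\in C_c^\infty(\mathbb R^p)$ and $s>0$,

$$
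\frac{d}{ds}\|\varphi_s\|_s^2=-\|\nabla\varphi_s\|_s^2=\langle L_s\varphi_s,\varphi_s\rangle_s, \tag{12}
$$

$$
-\frac{d}{ds}\|\nabla\varphi_s\|_s^2=\|L_s\varphi_s\|_s^2+\int(\nabla\varphi_s)^TH_s\nabla\varphi_s\;\pi_s . \tag{13}
$$

Both $\|\varphi_s\|_s$ and $\|\nabla\varphi_s\|_s$ are continuous at $s=0$. Moreover, $C_c^\infty(\mathbb R^p)$ is dense in $H^1(\pi_V)$, and $A^*$ is bounded from $H^1(\pi_V)$ to $H^1(\pi_U)$.

Klartag and Putterman deduce from these identities that $\log\|\varphi_s\|_s$ is convex. We need a matrix version that also uses the bound $H_s\succeq t(1+ts)^{-1}I_p$. We absorb this bound into a change of time. We then apply the maximum principle in a strip, a device from complex interpolation (see Coifman and Semmes, 1993).

Let $\varphi^1,\dots,\varphi^m\in C_c^\infty(\mathbb R^p)$ be real and orthonormal in $L^2(\pi_V)$. Suppose that the Gram matrix $\Lambda$ of $A^*\varphi^1,\dots,A^*\varphi^m$ is positive definite. For $\tau\in[0,1]$, put $s=\{(1+t)^\tau-1\}/t$. With dots denoting derivatives in $\tau$,

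$$
\dot s=\frac{1+ts}{c},\qquad\ddot s=\frac{t}{1+ts}\,\dot s^2 .
$$

Define the $m\times m$ matrices

$$
G(\tau)=\big(\langle\varphi^i_s,\varphi^j_s\rangle_s\big),\qquad E(\tau)=\big(\langle\nabla\varphi^i_s,\nabla\varphi^j_s\rangle_s\big).
$$

Then $G(0)=I_m$ and $G(1)=\Lambda$. Polarizing (12) gives $\dot G=-\dot sE$, so $G$ is continuously differentiable on $[0,1]$.

For $y\in\mathbb C^m$, write $h_y=\sum_iy_i\varphi_s^i$, and let $y^\dagger$ be the conjugate transpose. For $0<\tau<1$ and $y,y'\in\mathbb C^m$, equation (12) gives

$$
y'^\dagger\dot Gy=\dot s\,\langle L_sh_y,h_{y'}\rangle_s . \tag{14}
$$

Applying (13) to real and imaginary parts, we also have

$$
y^\dagger\ddot Gy\ge-\ddot s\,y^\dagger Ey+\dot s^2\Big(\|L_sh_y\|_s^2+\frac{t}{1+ts}\,y^\dagger Ey\Big)=\dot s^2\|L_sh_y\|_s^2 . \tag{15}
$$

Fix $x\in\mathbb R^m$. On the strip $0\le\operatorname{Re}z\le1$, let

$$
y(z)=\Lambda^{-z/2}x,\qquad q(z)=y(z)^\dagger\,G(\operatorname{Re}z)\,y(z).
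$$

The function $q$ is bounded and continuous, and it equals $|x|^2$ on both boundary lines. Let $y'=dy/dz$. Since $y$ is holomorphic, (14) and (15) show that, inside the strip,

$$
4\,\partial_z\partial_{\bar z}\,q=y^\dagger\ddot Gy+4\operatorname{Re}(y'^\dagger\dot Gy)+4y'^\dagger Gy'\ge\|\dot sL_sh_y+2h_{y'}\|_s^2\ge0 .
$$

So $q$ is subharmonic, and the Phragmén–Lindelöf principle gives $q\le|x|^2$ throughout the strip. Taking $z=\tau$ and letting $x$ vary, we obtain

$$
G(\tau)\preceq\Lambda^\tau,\qquad0\le\tau\le1,
$$

with equality at both endpoints.

Comparing one-sided derivatives at the endpoints yields $\dot G(0)\preceq\log\Lambda$ and $\dot G(1)\succeq\Lambda\log\Lambda$. Since $\dot s=1/c$ at $\tau=0$ and $\dot s=1/(c\rho)$ at $\tau=1$, these inequalities read

$$
E(0)\succeq c\log\Lambda^{-1},\qquad E(1)\preceq c\rho\,\Lambda\log\Lambda^{-1}. \tag{16}
$$

The functions $g_1,\dots,g_m$ are orthonormal and belong to $H^1(\pi_V)$. Approximate them in $H^1(\pi_V)$ by elements of $C_c^\infty(\mathbb R^p)$, and orthonormalize the approximants in $L^2(\pi_V)$. This preserves the convergence. Then $A^*\varphi^i\to\sqrt{\lambda_i}f_i$ in $H^1(\pi_U)$. In particular, $\Lambda\to\operatorname{diag}(\lambda_1,\dots,\lambda_m)$, so $\Lambda$ is eventually positive definite. Furthermore,

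$$
E(0)_{ij}\to\langle\nabla g_i,\nabla g_j\rangle,\qquad E(1)_{ij}\to\sqrt{\lambda_i\lambda_j}\,\langle\nabla f_i,\nabla f_j\rangle .
$$

Passing to the limit in (16) gives both inequalities. ∎

## B Proof of Theorem 6(c)

**Theorem 6(c).** *There is a computable constant $\kappa$, depending only on $\rho$, with the following property. If $\varepsilon\in(0,1/2]$, $K\ge K_\varepsilon$ and $\eta\le\varepsilon^\kappa$, then $\delta\le1-l^*\le(1+\varepsilon)\delta$ on the event (10).*

*Proof.* Choose $\lambda_*\in(0,\min\{1/2,\rho^8\}]$ so small that

$$
\sqrt{t/2}\;x^{3/4}-\tfrac54\,x\log(1/x)\ge x\qquad\text{for }0<x\le\lambda_* . \tag{17}
$$

If $\lambda_1>\lambda_*$, then $\theta\le\log\lambda_*/\log\rho$. Since $\varepsilon\le1/2$, condition (a) then holds once $\kappa$ is large enough in terms of $\rho$.

Suppose that $\lambda_1\le\lambda_*$, so that $\delta\ge1/2$. Klartag (2023) proved that the Poincaré constant of a $t$-strongly log-concave vector $V$ is at most $(\|\operatorname{cov}V\|/t)^{1/2}$. Here

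$$
\operatorname{cov}V=C_0-I_p=\sum_{k\ge1}S_k\preceq\frac{\lambda_1}{\delta}\,I_p\preceq2\lambda_1I_p .
$$

Let $m$ be the largest index with $\lambda_m>\lambda_1^{5/4}$, and let $f=\sum_{i=1}^m x_if_i$. The Poincaré inequality gives

$$
\|\nabla Af\|^2\ge\sqrt{\frac{t}{2\lambda_1}}\sum_{i=1}^m\lambda_ix_i^2\ge\sqrt{t/2}\;\lambda_1^{3/4}|x|^2 .
$$

Since $c\rho\le1$, Proposition 2 gives $\|\nabla f\|^2\le\frac54\log(1/\lambda_1)|x|^2$. By (6) and (17), the Gram matrix of $b_1,\dots,b_m$ therefore dominates $\lambda_1I_m$.

As in the proof of Theorem 3, there is a unit vector $a$ with $(a^Tb_1)^2\ge\lambda_1$ and $a^Tb_i=0$ for $2\le i\le m$. For this vector,

$$
m_{k-1}(a)\ge\lambda_1^k,\qquad\lambda_1m_{k-1}(a)-m_k(a)\le\lambda_1^{1+5(k-1)/4}.
$$

So (11) yields

$$
\lambda_1-l^*\le\lambda_1^{(k-1)/4}+4\eta\lambda_1^{-k},\qquad1\le k\le K .
$$

If $\lambda_1\le\varepsilon/2$, then $\lambda_1-l^*\le\varepsilon\delta$ because $l^*\ge0$. Otherwise, let $k$ be the smallest integer with $\lambda_1^{(k-1)/4}\le\varepsilon/4$. Since $\lambda_1\le\rho^8$, we have $k\le K_\varepsilon$. By the minimality of $k$,

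$$
\lambda_1^k>(\varepsilon/2)^2(\varepsilon/4)^4=2^{-10}\varepsilon^6 .
$$

If $\kappa\ge21$, then $\eta\le2^{-14}\varepsilon^7$, and hence $\lambda_1-l^*\le\varepsilon/2\le\varepsilon\delta$. ∎

## References

Albert, J. H. and Chib, S. (1993). Bayesian analysis of binary and polychotomous response data. *J. Amer. Statist. Assoc.* **88** 669–679.

Ascolani, F. and Zanella, G. (2025). Mixing times of data-augmentation Gibbs samplers for high-dimensional probit regression. arXiv:2505.14343.

Bakry, D., Gentil, I. and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.

Barthe, F. and Klartag, B. (2019). Spectral gaps, symmetries and log-concave perturbations. arXiv:1907.01823.

Bizeul, P., Klartag, B. and Lehec, J. (2026). Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474.

Bonnefont, M. and Joulin, A. (2017). Intertwinings, second-order Brascamp–Lieb inequalities and spectral estimates. arXiv:1710.08106.

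Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Chakraborty, S. and Khare, K. (2019). Consistent estimation of the spectrum of trace class data augmentation algorithms. *Bernoulli* **25**. arXiv:1711.00572.

Chen, Y., Chewi, S., Salim, A. and Wibisono, A. (2022). Improved analysis for a proximal algorithm for sampling. *Conference on Learning Theory*.

Coifman, R. R. and Semmes, S. (1993). Interpolation of Banach spaces, Perron processes, and Yang–Mills. *Amer. J. Math.* **115** 243–278.

Combes, R. and Touati, M. (2019). Computationally efficient estimation of the spectral gap of a Markov chain. arXiv:1806.06047.

Cordero-Erausquin, D. (2017). Transport inequalities for log-concave measures, quantitative forms, and applications. *Canad. J. Math.* **69** 481–501.

Klartag, B. (2023). Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*. arXiv:2303.14938.

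Klartag, B. and Ordentlich, O. (2024). The strong data processing inequality under the heat flow. arXiv:2406.03427.

Klartag, B. and Putterman, E. (2021). Spectral monotonicity under Gaussian convolution. arXiv:2107.09496.

Lee, Y. T., Shen, R. and Tian, K. (2021). Structured logconcave sampling with a restricted Gaussian oracle. *Conference on Learning Theory*.

Pérez-Hernández, G., Paul, F., Giorgino, T., De Fabritiis, G. and Noé, F. (2013). Identification of slow molecular order parameters for Markov model construction. *J. Chem. Phys.* **139** 015102.

Qin, Q. and Hobert, J. P. (2022). Wasserstein-based methods for convergence complexity analysis of MCMC with applications. *Ann. Appl. Probab.* **32** 124–166.

Qin, Q., Hobert, J. P. and Khare, K. (2019). Estimating the spectral gap of a trace-class Markov operator. *Electron. J. Stat.* **13**. arXiv:1704.00850.

Saumard, A. and Wellner, J. A. (2014). Log-concavity and strong log-concavity: a review. *Stat. Surv.* **8** 45–114.

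Smola, D. M. (2026). MCMC can see can't see. arXiv:2610.20020.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12** 389–434.
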